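# A short proof of linear convergence of the Ng–Qi–Zhou method for essentially positive tensors

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Zhang and Qi proved that, for an essentially positive tensor and the all-ones starting vector, each step of the Ng–Qi–Zhou method reduces the gap between the upper and lower eigenvalue bounds by an explicit factor. We give a proof of a few lines, with the same factor, which only discards nonnegative terms from a sum. It is valid for every positive starting vector. With one further estimate, it yields a strictly smaller factor for the same class of tensors.

KEY WORDS: nonnegative tensor; essentially positive tensor; largest eigenvalue; power method; linear convergence

## 1. INTRODUCTION

Let $\mathcal A=(a_{i_1\ldots i_m})$ be a tensor of order $m\geqslant2$ and dimension $n\geqslant2$ with nonnegative entries. For a vector $x$, write

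$$
\left(\mathcal Ax^{m-1}\right)_i=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m},\qquad x^{[p]}=(x_i^p)_{1\leqslant i\leqslant n}.
$$

Following Qi [1] and Lim [2], we call $\lambda$ an eigenvalue of $\mathcal A$ if $\mathcal Ax^{m-1}=\lambda x^{[m-1]}$ has a nonzero complex solution $x$.

Chang, Pearson, and Zhang [3] proved a Perron–Frobenius theorem for this problem. Ng, Qi, and Zhou [4] extended the Collatz iteration to tensors, obtaining successive lower and upper bounds $\underline\lambda_k$ and $\overline\lambda_k$ for the largest eigenvalue. Put

$$
R_i=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\ldots i_m},\qquad \overline R=\max_iR_i,\qquad \underline R=\min_iR_i,\qquad \beta=\min_{i,j}a_{ij\ldots j}.
$$

For the essentially positive tensors of Pearson [5] and the all-ones starting vector, Zhang and Qi [6, Theorem 4.2] showed that

$$
\overline\lambda_k-\underline\lambda_k\leqslant\alpha\left(\overline\lambda_{k-1}-\underline\lambda_{k-1}\right),\quad k=1,2,\ldots,\qquad\text{where }\ \alpha=1-\frac{\beta}{\overline R}\in(0,1). \tag{1}
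$$

Their proof, modelled on the work of Hall and Porsching [7] for matrices, rescales the tensor at every step. It compares two extreme rows and partitions the index tuples by the sign of the difference between these rows. It then estimates the resulting sums using two invariants of the rescaling, three cases, and the arithmetic–geometric mean inequality.

Other work has treated wider classes of tensors. Zhang, Qi, and Xu [8] obtained an explicit rate for a shifted method on weakly positive tensors, and Lv and Chen [9] studied a shifted method on weakly irreducible quasi-positive tensors. Friedland, Gaubert, and Han [10], Hu, Huang, and Qi [11], and Lins [12] derived R-linear convergence of the iterates from nonlinear Perron–Frobenius theory. Such R-linear estimates do not give the step-by-step inequality (1), and we know of no earlier proof of (1) that is simpler than the original.

In this paper, we prove (1) by applying one elementary inequality twice. No comparison of rows, partition, invariant, or case distinction is needed, and no outside result is used. The proof covers every positive starting vector.

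The underlying device is classical. For a positive linear operator and vectors with $su\leqslant v\leqslant tu$, one bounds the images of $v-su$ and $tu-v$ from below. This is the Markov–Doeblin argument for stochastic matrices (see [13]), and it is closely related to Hopf's oscillation inequality [14, 15]. For tensors, the same two-sided comparison without a quantitative gain gives the monotonicity of the bounds in [4], and the viewpoint of homogeneous monotone maps is that of [10]. Our contribution is to observe that, in the variables $u=x^{[m-1]}$, the classical argument needs no linearity and gives the constant in (1) at once.

Section 2 contains the elementary inequality. Section 3 writes the algorithm in the variables $u$. The theorem is proved in Section 4, and Section 5 gives two examples.

## 2. PRELIMINARIES

Inequalities between vectors are componentwise. We write $\Re^n_+$ and $\Re^n_{++}$ for the sets of nonnegative and positive vectors, and $e$ for the all-ones vector.

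**Definition 2.1** ([5])
A nonnegative tensor $\mathcal A$ is *essentially positive* if $x\mapsto\mathcal Ax^{m-1}$ maps $\Re^n_+\setminus\{0\}$ into $\Re^n_{++}$.

Taking $x$ to be the $j$th unit vector shows that such a tensor has $a_{ij\ldots j}>0$ for all $i,j$. Hence $0<\beta<n\beta\leqslant\overline R$, and so $\alpha\in(0,1)$.

Define $T:\Re^n_+\to\Re^n_+$ by

$$
T_i(u)=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\ldots i_m}\left(u_{i_2}\cdots u_{i_m}\right)^{\frac1{m-1}}. \tag{2}
$$

Thus $T(x^{[m-1]})=\mathcal Ax^{m-1}$ for $x\geqslant0$, and $T(cu)=cT(u)$ for $c>0$. If $\mathcal A$ is essentially positive, then $T$ maps $\Re^n_{++}$ into itself.

**Lemma 2.1**
If $\mathcal A$ is nonnegative and $0\leqslant u\leqslant v$, then

$$
T_i(v)-T_i(u)\geqslant\beta\sum_{j=1}^n(v_j-u_j)\geqslant0,\qquad i=1,\ldots,n.
$$

*Proof*
No term of (2) decreases when $u$ is replaced by $v$. The term with $i_2=\cdots=i_m=j$ increases by $a_{ij\ldots j}(v_j-u_j)$. □

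For $u\in\Re^n_{++}$, let

$$
\underline\lambda(u)=\min_i\frac{T_i(u)}{u_i},\qquad \overline\lambda(u)=\max_i\frac{T_i(u)}{u_i}.
$$

Neither number changes when $u$ is multiplied by a positive scalar. Their meaning is given by the following special case of [3, Theorems 1.4 and 4.2]. It plays no part in the proof of (1) and is used only in Corollary 4.1.

**Theorem 2.1** ([3])
An essentially positive tensor has a positive eigenvalue $\lambda_0$ of largest modulus, and $\underline\lambda(u)\leqslant\lambda_0\leqslant\overline\lambda(u)$ for all $u\in\Re^n_{++}$.

## 3. ALGORITHM

Given $x^{(0)}\in\Re^n_{++}$, the Ng–Qi–Zhou method computes, for $k=0,1,\ldots$,

$$
y^{(k)}=\mathcal A\left(x^{(k)}\right)^{m-1},\qquad x^{(k+1)}=\frac{(y^{(k)})^{[\frac1{m-1}]}}{\left\|(y^{(k)})^{[\frac1{m-1}]}\right\|}. \tag{3}
$$

Its bounds $\underline\lambda_k$ and $\overline\lambda_k$ are the least and greatest of the ratios $y_i^{(k)}/(x_i^{(k)})^{m-1}$. Zhang and Qi state their theorem for the following form of the method.

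**Algorithm 3.1** ([6])

**Step 0.** Choose $\varepsilon>0$. Put $\mathcal A^{(0)}=\mathcal A$, $S_i^{(0)}=R_i$, and $k=0$.

**Step 1.** Compute

$$
a^{(k+1)}_{ii_2\ldots i_m}=a^{(k)}_{ii_2\ldots i_m}\frac{\left(S^{(k)}_{i_2}\cdots S^{(k)}_{i_m}\right)^{\frac1{m-1}}}{S^{(k)}_i},\qquad S_i^{(k+1)}=\sum_{i_2,\ldots,i_m=1}^n a^{(k+1)}_{ii_2\ldots i_m}.
$$

**Step 2.** Put $\underline\lambda_k=\min_iS_i^{(k+1)}$ and $\overline\lambda_k=\max_iS_i^{(k+1)}$. If $\overline\lambda_k-\underline\lambda_k<\varepsilon$, return their average. Otherwise increase $k$ by one and repeat from Step 1.

Both forms simply iterate $T$. This is essentially [6, Proposition 3.2], and we include the verification.

**Proposition 3.1**
Let $\mathcal A$ be essentially positive. For both forms of the method,

$$
\underline\lambda_k=\underline\lambda\left(T^k(z)\right),\qquad\overline\lambda_k=\overline\lambda\left(T^k(z)\right),\qquad k=0,1,\ldots,
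$$

where $z=(x^{(0)})^{[m-1]}$ for (3), and $z=T(e)$ for Algorithm 3.1.

*Proof*
In (3), $(x^{(k+1)})^{[m-1]}$ is a positive multiple of $y^{(k)}=T((x^{(k)})^{[m-1]})$, so the claim follows from homogeneity.

For Algorithm 3.1, put $w^{(k)}=T^k(e)\in\Re^n_{++}$. Then

$$
a^{(k)}_{ii_2\ldots i_m}=a_{ii_2\ldots i_m}\frac{\left(w^{(k)}_{i_2}\cdots w^{(k)}_{i_m}\right)^{\frac1{m-1}}}{w_i^{(k)}},\qquad S_i^{(k)}=\frac{w_i^{(k+1)}}{w_i^{(k)}}. \tag{4}
$$

Indeed, the first identity holds for $k=0$. Summing it gives the second, and substituting both into Step 1 gives the first for $k+1$. The claim follows because $w^{(k+1)}=T^k(z)$. □

## 4. LINEAR CONVERGENCE

**Theorem 4.1**
Let $\mathcal A$ be essentially positive, and let $\alpha=1-\beta/\overline R\in(0,1)$. For every $u\in\Re^n_{++}$,

$$
\overline\lambda(T(u))-\underline\lambda(T(u))\leqslant\alpha\left(\overline\lambda(u)-\underline\lambda(u)\right). \tag{5}
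$$

Consequently, (1) holds for Algorithm 3.1, and for the method (3) with any positive starting vector.

*Proof*
Scale $u$ so that $\sum_ju_j=1$. Put $v=T(u)$, $\sigma=\sum_jv_j$, $s=\underline\lambda(u)$, and $t=\overline\lambda(u)$. Since $u\leqslant e$, we have $0<v_i\leqslant\overline R$ for all $i$.

Apply Lemma 2.1 to the two inequalities $su\leqslant v\leqslant tu$. As $T(su)=sv$ and $T(tu)=tv$, this gives

$$
T_i(v)-sv_i\geqslant\beta(\sigma-s)\geqslant0,\qquad tv_i-T_i(v)\geqslant\beta(t-\sigma)\geqslant0 .
$$

Dividing by $v_i\leqslant\overline R$, we obtain

$$
s+\frac{\beta}{\overline R}(\sigma-s)\;\leqslant\;\frac{T_i(v)}{v_i}\;\leqslant\;t-\frac{\beta}{\overline R}(t-\sigma),\qquad i=1,\ldots,n. \tag{6}
$$

The two ends do not depend on $i$ and differ by $\alpha(t-s)$. This proves (5), and (1) follows by Proposition 3.1. □

Identity (4) shows which difficulty has been avoided. The rescaled entry $a^{(k)}_{ij\ldots j}=a_{ij\ldots j}w^{(k)}_j/w^{(k)}_i$ can fall below $\beta$, and the invariants and cases in [6] serve to compensate for this. Lemma 2.1 involves only the original entries.

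The estimate for the number of iterations in [6, Corollary 4.1] follows as it does there.

**Corollary 4.1**
Let $\mathcal A$ be essentially positive. The bounds of Algorithm 3.1 satisfy

$$
\underline\lambda_k\leqslant\lambda_0\leqslant\overline\lambda_k,\qquad \overline\lambda_k-\underline\lambda_k\leqslant\alpha^{k+1}\left(\overline R-\underline R\right).
$$

If $\overline R=\underline R$, the algorithm stops at $k=0$. Otherwise its stopping test is met for every $k\geqslant0$ with $k\geqslant\log\left(\varepsilon/(\overline R-\underline R)\right)/\log\alpha$.

*Proof*
The enclosure of $\lambda_0$ follows from Proposition 3.1 and Theorem 2.1. For the gap, apply (5) $k+1$ times, starting from $\overline\lambda(e)-\underline\lambda(e)=\overline R-\underline R$. For the stated values of $k$, the gap is at most $\alpha\varepsilon<\varepsilon$. □

The number $\overline R$ entered the proof of Theorem 4.1 only as an upper bound for $v_i$, so a better bound gives a better rate. Let

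$$
g_{ij}=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\ldots i_m}\frac{\#\{r\in\{2,\ldots,m\}:i_r=j\}}{m-1},\qquad M=\max_{i,j}g_{ij}.
$$

**Corollary 4.2**
Let $\mathcal A$ be essentially positive. Then $\beta\leqslant M\leqslant\overline R-(n-1)\beta$, and the inequalities in Theorem 4.1 hold with $\alpha$ replaced by the strictly smaller number $1-\beta/M$.

*Proof*
The bounds on $M$ follow from $g_{ij}\geqslant a_{ij\ldots j}\geqslant\beta$ and $\sum_jg_{ij}=R_i$. If $u>0$ and $\sum_ju_j=1$, the arithmetic–geometric mean inequality applied to each term of (2) gives $T_i(u)\leqslant\sum_jg_{ij}u_j\leqslant M$. Hence (6) holds with $M$ in place of $\overline R$. □

## 5. NUMERICAL EXAMPLES

Both examples have order $m=3$ and can be checked by hand.

**Example 5.1**
Let $n=2$, $a_{111}=a_{122}=a_{211}=a_{222}=1$, and $a_{112}=6$, with all other entries zero. Then

$$
T(u)=\left(u_1+u_2+6\sqrt{u_1u_2};\ u_1+u_2\right),\qquad \beta=1,\quad\overline R=8,\quad M=4.
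$$

For $u=(\frac12;\frac12)$, we have $v=(4;1)$, $\sigma=5$, and $[s,t]=[2,8]$. By (6), the next ratios lie in $[\frac{19}8,\frac{61}8]$, and with $M$ in place of $\overline R$ they lie in $[\frac{11}4,\frac{29}4]$. In fact $T(v)=(17;5)$, so the ratios are $\frac{17}4$ and $5$.

**Example 5.2**
Let $1\leqslant a_{ijj}\leqslant2$ for all $i,j$, with all other entries zero. Then $g_{ij}=a_{ijj}$, so Corollary 4.2 gives a factor of at most $\frac12$ in every dimension. The factor $\alpha$ in (1) is at least $1-\frac1n$, because $\overline R\geqslant n\beta$.
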